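\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cE}{\mathcal E}

\begin{document}
\begin{center}
\Large\bf Sharp path-length thresholds and delay lower bounds for queues in series with Poisson ON/OFF long-range dependent sources
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dai showed that a queue fed by many heavy-tailed Poisson ON/OFF sources converges in heavy traffic, under a fast growth condition, to a reflecting fractional Brownian motion (FBM) that does not depend on the service time distribution. We determine how far this result extends along a path of links of equal rate. Suppose that service times are independent from link to link, nondegenerate, and have slightly more than two moments. Let $\rho$ be the load, and let $n$ be the factor by which the scale of the first queue exceeds the M/M/1 scale $1/(1-\rho)$. The delay through $k$ links has Dai's limit if and only if $k=o(n)$. The steady-state wait at link $k\ge2$, measured in mean service times, has exact order $(1+\sqrt{n/k})/(1-\rho)$ in probability, and it is asymptotically exponential if and only if $k/n\to\infty$. We find its limit law in every regime. For fixed $k$ this law is built from the argmax of a drifted FBM and an independent eigenvalue gap of the Gaussian unitary ensemble. Already at the second link, no normalization gives the waiting time process a nonzero limit in the Skorohod $J_1$ topology. For packets that keep their sizes along the path, we give a necessary and sufficient tail condition for Dai's limit.
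\end{abstract}

\section{Introduction}

A superposition of ON/OFF sources with heavy-tailed periods is a standard model of long-range dependent traffic (Taqqu {\em et al.}~\cite{TWS}, Mikosch {\em et al.}~\cite{MRRS}). Dai~\cite{Dai} studied a packet version, in which $N$ sources emit Poisson streams while ON and one first-in first-out (FIFO) server has general service times. By his Theorem 3.2, if $N$ grows quickly enough with a time scale $R$, the scaled workload and queue length converge in heavy traffic to one reflecting FBM. The service time distribution is absent from the limit, so the packet queue may be replaced by a fluid queue with constant output rate.

We ask how far this conclusion survives when the packets go on through further links of the same rate. Two familiar approximations disagree here. In the fluid model all buffers after the first are empty. In the product-form model each of them is an M/M/1 queue, of size about $1/(1-\rho)$ at load $\rho$.

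We show that both approximations are too small by an unbounded factor over a polynomially long stretch of the path. Assume that service times are independent from link to link, nondegenerate, and have slightly more than two moments. The critical number of links is
\[
n_R=\text{const}\cdot R^{2-\alpha}L(R),
\]
where $\alpha\in(1,2)$ is the tail index of the periods and $L$ is slowly varying. Up to a constant, $n_R$ is the ratio of the scale of the first queue to $1/(1-\rho)$. Dai's limit describes the delay through $k$ links exactly when $k=o(n_R)$. The steady-state wait at link $k\ge2$ has exact order
\[
\frac{1+\sqrt{n_R/k}}{1-\rho}
\]
mean service times. Thus the second queue is of the order of the geometric mean of the first queue and an M/M/1 queue. We identify the limit law at every link, and prove that an exponential law appears exactly when $k/n_R\to\infty$. We also prove that the functional form of Dai's theorem has no analogue at the second link.

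Reflecting FBM limits for networks were obtained by Konstantopoulos and Lin~\cite{KL}, Majewski~\cite{Maj} and Delgado~\cite{Del}. Kriukov {\em et al.}~\cite{KDM} treat fluid networks with Gaussian input. In these papers the number of stations is fixed, and on the FBM scale each of our downstream queues is zero. For long lines at a fixed load, Mountford and Prabhakar~\cite{MP} and Prabhakar~\cite{Pra} proved convergence of the departures to a fixed point, and Baccelli {\em et al.}~\cite{BBM} found the asymptotic delay per station. Those results do not say how many stations are needed. Suresh and Whitt~\cite{SW} observed by simulation that arrival variability can persist through many stations. To our knowledge, neither the threshold $n_R$ nor the limit laws up to that threshold have been obtained before. Packets that keep their sizes were studied, with other inputs, by Boxma~\cite{Box}, Burchard {\em et al.}~\cite{BLC} and Gromoll {\em et al.}~\cite{GTZ}.

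Our proofs use the last-passage description of queues in series. We quote results on saturated lines from Glynn and Whitt~\cite{GW}, Baryshnikov~\cite{Bar} and Martin~\cite{Mar} (see also Sepp\"al\"ainen~\cite{Sep}), and a random matrix result from Gorin and Shkolnikov~\cite{GS}. The path-crossing argument is standard (see Alm and Wierman~\cite{AW}). The passage from a law of large numbers to a local limit law follows the philosophy of Rost~\cite{Ros}. The exponential law far downstream is the one suggested by Brownian queues (O'Connell and Yor~\cite{OY}); its role here is to show that the lower bounds are sharp.

Throughout, `$\Rightarrow$' denotes convergence in distribution, which for processes refers to the Skorohod $J_1$ topology on $D[0,\infty)$. We write u.o.c.\ for uniformly on compact sets, and $O_P$, $o_P$ for orders in probability. Limits are taken as $R\to\infty$ unless stated otherwise, and $C$ is a constant that may change from line to line.

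Section~\ref{s:model} sets up the model. The theorems are stated in Section~\ref{s:thm} and proved in Section~\ref{s:proof}.

\section{Tandem queueing model formulation}\label{s:model}

The input is that of~\cite{Dai}. There are $N$ independent copies of a stationary ON/OFF source, defined on the whole time axis. A source has independent alternating periods, is ON with probability $\gamma$, and emits packets at Poisson rate $\lambda$ while ON. Each of the two period distributions has either a finite variance or a regularly varying tail with index in $(1,2)$. At least one is of the second kind, and if both are, the ratio of their tails has a limit in $[0,\infty]$. Let $\alpha\in(1,2)$ be the smallest tail index and $H=(3-\alpha)/2$. By~\cite{TWS}, the ON time of one source in an interval of length $t$ has variance
\begin{equation}\label{var}
V(t)\sim\pi^2t^{2H}L(t)\qquad(t\to\infty),
\end{equation}
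where the constant $\pi>0$ and the slowly varying function $L$ are those of~\cite[Section 3]{Dai}.

Let $N=N(R)$ and put
\[
a=N\lambda\gamma,\qquad m=aR,\qquad d=\big(NR^{2H}L(R)\big)^{1/2},\qquad \kappa=\lambda\pi .
\]
So $m$ is the mean number of arrivals in time $R$, and $d$ is Dai's normalization $d_R$.

\begin{condition}[fast growth and heavy traffic]\label{c:ht}
$NR^{1-\alpha}L(R)\to\infty$, and every link has rate $\mu=a+\theta d/R$ for a constant $\theta>0$.
\end{condition}

These are the hypotheses of~\cite[Theorem 3.2]{Dai}, and we assume them throughout. With $\rho=a/\mu$, define
\begin{equation}\label{scales}
\eps=\frac{1-\rho}{\rho}=\frac{\theta d}{m}\to0,\qquad
n_R=\frac{d^2}{m}=\frac{\eps d}{\theta}=\frac{R^{2-\alpha}L(R)}{\lambda\gamma}\to\infty .
\end{equation}
Let $A(t)$ count the arrivals in $(0,t]$, and let $B_H$ be a standard FBM. The proof of~\cite[Lemma 4.6]{Dai}, which builds on~\cite{MRRS}, gives
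\begin{equation}\label{fclt}
X^R(t)\equiv\frac{A(Rt)-\mu Rt}{d}\ \Rightarrow\ X(t)\equiv\kappa B_H(t)-\theta t .
\end{equation}
Dai's limit is the reflecting FBM $Q_H(t)=X(t)-\min_{0\le s\le t}X(s)$.

Number the packets by the integers in order of arrival, with packet $0$ the last one to arrive by time $0$. Every packet visits links $1,2,\dots$ in turn. The links are FIFO and work-conserving, with unlimited buffers and no other traffic. Packet $i$ needs time $v(i,k)/\mu$ at link $k$. The variables $v(i,k)\ge0$ are independent of the arrivals, and each is distributed as a variable $v$ with mean $1$ and variance $\sigma^2<\infty$. Except in Theorem~\ref{t:path}(iii), we assume the following.

\begin{condition}[independent service times]\label{c:serv}
The $v(i,k)$ are i.i.d., $\sigma>0$, and $\int_0^\infty P(v>x)^{1/2}\,dx<\infty$.
\end{condition}

The integral is finite if $Ev^{2+\delta}<\infty$ for some $\delta>0$.

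For lattice points $p\le q$, let $T(p,q)$ be the largest sum of weights $v$ along a path from $p$ to $q$, endpoints included, each step of which increases one coordinate by one. Put
\[
G(i,j;k)=T\big((i+1,1),(j,k)\big)\quad(i<j),\qquad G(i,i;k)=0 .
\]
Start the system empty at time $0$. Let $Z_k(t)/\mu$ be the time that a probe of size zero, sent at time $t$, needs to clear the first $k$ links. Iterating the FIFO recursion for departure times gives
\begin{equation}\label{Zt}
Z_k(t)=\sup_{0\le s\le t}\big\{G(A(s),A(t);k)-\mu(t-s)\big\}.
\end{equation}
Thus $Z_1(t)/\mu$ is the workload studied in~\cite{Dai}. With $Z_0=0$, the wait of the probe at link $k$, in mean service times, is
\[
W_k(t)=Z_k(t)-Z_{k-1}(t).
\]
Let $Q_k(t)$ be the total number of packets in the first $k$ links.

For the steady state, let $A^-(s)$ count the arrivals in $[-s,0]$ and write $G(i,k)=G(-i,0;k)$. Moving the empty start to $-\infty$ gives
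\begin{equation}\label{Zs}
Z_k=\max_{s\ge0}\big\{G(A^-(s),k)-\mu s\big\},\qquad W_k=Z_k-Z_{k-1}.
\end{equation}

\section{Heavy traffic limit theorems and lower bounds}\label{s:thm}

The link index $k=k(R)$ may depend on $R$.

\subsection{Reflecting fractional Brownian motion along a path}

For $c\ge0$ define
\[
Z^c(t)=\max_{0\le s\le t}\big\{X(t)-X(s)+2\sigma\sqrt{c(t-s)}\big\},
\]
so that $Z^0=Q_H$.

\begin{theorem}\label{t:path}
Assume Condition~\ref{c:ht}.
\begin{itemize}
\item[(i)] Under Condition~\ref{c:serv}, if $k/n_R\to c\in[0,\infty)$, then $Z_k(R\,\cdot)/d$ and $Q_k(R\,\cdot)/d$ both converge in distribution to $Z^c$.
\item[(ii)] Under Condition~\ref{c:serv}, $Z_k(R\,\cdot)/d\Rightarrow Q_H$ if and only if $k=o(n_R)$.
\item[(iii)] Suppose instead that packets keep their sizes: $v(i,k)=v(i)$, with the $v(i)$ i.i.d.\ of finite variance. Then $Z_k(R\,\cdot)/d\Rightarrow Q_H$ if and only if $mP(kv>\delta d)\to0$ for every $\delta>0$.
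\end{itemize}
\end{theorem}

The next theorem concerns the second link on its own. Let $g(t)$ be the last zero of $Q_H$ in $[0,t]$, and let $B$ be a standard Brownian motion independent of $B_H$.

\begin{theorem}\label{t:second}
Under Conditions~\ref{c:ht} and~\ref{c:serv}, the finite-dimensional distributions of $W_2(R\,\cdot)/\sqrt m$ converge to those of
\[
w(t)=\sqrt2\,\sigma\max_{g(t)\le u\le t}\{B(t)-B(u)\}.
\]
However, if $W_2(R\,\cdot)/b_R$ converges in distribution in the $J_1$ topology for some constants $b_R>0$, then the limit is the zero process.
\end{theorem}

\begin{remark}
The process $w$ is a reflecting Brownian motion that is reset to zero whenever the first queue empties. It is driven by the service noise, which is invisible in $Q_H$.
\end{remark}

\subsection{Steady-state waits at the downstream links}

Let
\begin{equation}\label{Fc}
F_c(t)=X(t)+2\sigma\sqrt{ct},\qquad M_c=\max_{t\ge0}F_c(t),
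\end{equation}
and let $\tau_c$ be the maximizer. It is a.s.\ unique and positive (Lemma~\ref{l:tau}). Take an infinite matrix from the Gaussian unitary ensemble with standard normal diagonal entries, and let $\Lambda_j$ be the largest eigenvalue of its upper left $j\times j$ corner. Let $\cE_1,\cE_2,\dots$ be i.i.d.\ exponential variables of mean $1$. Both families are independent of $B_H$.

\begin{theorem}\label{t:steady}
Assume Conditions~\ref{c:ht} and~\ref{c:serv}, and fix $r\ge1$.
\begin{itemize}
\item[(i)] If $k\ge2$ is fixed, then
\[
\Big(\frac{W_1}{d},\frac{W_2}{\sqrt m},\dots,\frac{W_k}{\sqrt m}\Big)\Rightarrow
\big(M_0,\ \sigma\sqrt{\tau_0}\,(\Lambda_2-\Lambda_1),\dots,\sigma\sqrt{\tau_0}\,(\Lambda_k-\Lambda_{k-1})\big).
\]
\item[(ii)] If $k\to\infty$ and $k/n_R\to c\in[0,\infty)$, then
\[
\Big(\frac{Z_k}{d},\ \sqrt{\frac km}\,(W_k,\dots,W_{k-r+1})\Big)\Rightarrow
\big(M_c,\ \sigma\sqrt{\tau_c}\,(\cE_1,\dots,\cE_r)\big).
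\]
\item[(iii)] If $k/n_R\to\infty$, then $\eps Z_k/k\to\sigma^2$ in probability and
\[
\eps\,(W_k,\dots,W_{k-r+1})\Rightarrow\sigma^2(\cE_1,\dots,\cE_r).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume Conditions~\ref{c:ht} and~\ref{c:serv}, and let $k=k(R)\ge2$ be arbitrary.
\begin{itemize}
\item[(i)] The ratio $\eps W_k/(1+\sqrt{n_R/k})$ is bounded away from $0$ and $\infty$ in probability.
\item[(ii)] $\eps W_k$ converges in distribution to an exponential law if and only if $k/n_R\to\infty$.
\item[(iii)] There is $c_0>0$, depending only on $\alpha,\kappa,\theta,\sigma$, such that if $k/n_R\to c\in(0,\infty)$, then
\[
\liminf\eps\,EW_k\ \ge\ \sigma^2\Big(1+c_0(1+c)^{-2(\alpha-1)/(\alpha+1)}\Big).
\]
\end{itemize}
\end{corollary}

\begin{remark}
For exponential service times $\sigma=1$, and the M/M/1 approximation predicts $\eps W_k\Rightarrow\cE_1$. The corollary says that this is correct exactly when $k\gg R^{2-\alpha}L(R)$, however fast $N$ grows. At link $cn_R$ the approximation still underestimates the mean, by a relative amount that decays no faster than a power of $c$.
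\end{remark}

\begin{remark}
For fixed $k$ the proofs use only $0<\sigma<\infty$ in place of the integral in Condition~\ref{c:serv}. Theorem~\ref{t:steady}(iii) needs more than a finite variance. Ganguly {\em et al.}~\cite[Theorem 5]{GGN} give weights of finite variance for which $G(k,k)/k\to\infty$. For such weights, \eqref{Zs} shows that $Z_k/k\to\infty$ in probability as $k\to\infty$ with $R$ fixed. The first assertion of (iii) then fails if $k(R)$ grows quickly enough.
\end{remark}

\section{Proof of main theorems}\label{s:proof}

We use four published results.

\medskip\noindent
{\bf (A)} (\cite{GW}, \cite{Bar}.) For fixed $j$ and $i\to\infty$,
\[
\Big(\frac{G(i,l)-i}{\sigma\sqrt i}\Big)_{l\le j}\Rightarrow(\Lambda_l)_{l\le j}.
\]
Doob's inequality, applied to each row, shows that the left side is bounded in $L^2$. So first moments converge too.

\medskip\noindent
{\bf (B)} (\cite[Corollary 1.4]{GS}.) For fixed $r$ and $j\to\infty$, $\big(\sqrt j\,(\Lambda_{j-y+1}-\Lambda_{j-y})\big)_{y\le r}\Rightarrow(\cE_y)_{y\le r}$. We also use the classical fact that $\Lambda_j/\sqrt j\to2$ in $L^1$.

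\medskip\noindent
{\bf (C)} (\cite[Section 2, in particular Theorem 2.4]{Mar}.) Under Condition~\ref{c:serv}, the last-passage shape function $\psi$ on $[0,\infty)^2$ is finite, continuous, symmetric and homogeneous of degree one. It satisfies $EG(i,k)\le\psi(i,k)$, and $\psi(1,x)=1+2\sigma\sqrt x+o(\sqrt x)$ as $x\downarrow0$.

\medskip\noindent
{\bf (D)} (\cite[Lemma 2.6]{KP}.) A continuous Gaussian process on an interval, whose increments between distinct points have positive variance, a.s.\ attains its supremum at no more than one point.

\medskip
We first record two lemmas on passage times. Put
\[
\Gamma(i,k)=EG(i,k),\qquad \Delta(i,k)=G(i,k)-G(i,k-1)\ \ (k\ge2),\qquad U(i,k)=G(i,k)-G(i,1).
\]
For a given $k$ it is convenient to rotate the array. Let $\omega(x,y)=v(1-x,k+1-y)$, and let $T'$ denote passage times for the weights $\omega$. We call $x$ the column and $y$ the row. For $q\ge(1,y+1)$ define
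\[
D_y(q)=T'((1,y),q)-T'((1,y+1),q)\ \ge0 .
\]
Then $\Delta(i,k-y+1)=D_y((i,k))$.

\begin{lemma}\label{l:cross}
$D_y(q)$ is nondecreasing in the first coordinate of $q$ and nonincreasing in the second. Consequently $\Delta(i,k)$ and $U(i,k)$ are nonnegative and nondecreasing in $i\ge0$, and $\Gamma$ is concave in each of its arguments on the positive integers.
\end{lemma}

\begin{proof}
Let $q'$ lie weakly to the right of and weakly below $q$. An optimal path from $(1,y)$ to $q$ and an optimal path from $(1,y+1)$ to $q'$ share a vertex. Exchanging their parts after that vertex gives
\[
T'((1,y),q')+T'((1,y+1),q)\ge T'((1,y),q)+T'((1,y+1),q'),
\]
that is, $D_y(q')\ge D_y(q)$. The claims about $\Delta$ and $U(i,k)=\sum_{l=2}^k\Delta(i,l)$ follow. Since $\Gamma(i,l)-\Gamma(i,l-1)=ED_1((i,l))$ for $2\le l\le k$, the function $\Gamma$ is concave in its second argument. It is also symmetric.
\end{proof}

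\begin{lemma}\label{l:shape}
For all $i,k\ge1$, $EU(i,k)\le C(\sqrt{ik}+k)$. Along any sequence with $k\to\infty$ and $i/k\to\infty$,
\begin{gather}
\frac{G(i,k)-i}{\sqrt{ik}}\to2\sigma\quad\text{in }L^1,\label{lln}\\
\Gamma(i,k)-\Gamma(i,k-1)\sim\sigma\sqrt{i/k},\qquad
\Gamma(i,k)-\Gamma(i-1,k)-1\sim\sigma\sqrt{k/i}.\label{grad}
\end{gather}
\end{lemma}

\begin{proof}
By (C), $\Gamma(i,k)\le i+C\sqrt{ik}$ for $k\le i$ and $\Gamma(i,k)\le Ck$ for $i\le k$. This is the first claim. Also by (C), the mean of the left side of \eqref{lln} is at most $2\sigma+o(1)$.

Fix $j$ and put $\ell=i/k$. Place $\fl{k/j}$ blocks, each with $\fl{j\ell}$ columns and $j$ rows, corner to corner along the diagonal of the rectangle. Join their optimal paths, and cross the remaining columns in the last row. As the weights are nonnegative, $G(i,k)-i$ is at least a sum of independent terms: the block passage times minus $\fl{j\ell}$, and at most $i$ centered weights. By (A), this sum has mean $(\sigma E\Lambda_j/\sqrt j+o(1))\sqrt{ik}$ and variance $O(i)=o(ik)$. Letting $j\to\infty$, we see that the negative part of $(G(i,k)-i)/\sqrt{ik}-2\sigma$ tends to $0$ in $L^1$. Together with the bound on the mean, this proves \eqref{lln}.

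Let $0<\eta<1/2$ and $p=\lceil\eta k\rceil$. By concavity,
\[
\frac{\Gamma(i,k+p)-\Gamma(i,k)}{p}\le\Gamma(i,k)-\Gamma(i,k-1)\le\frac{\Gamma(i,k)-\Gamma(i,k-p)}{p}.
\]
By \eqref{lln}, both bounds equal $\sigma\sqrt{i/k}\,(1+O(\eta)+o(1))$. Letting $\eta\downarrow0$ gives the first part of \eqref{grad}. The second follows in the same way from the concavity of $i\mapsto\Gamma(i,k)-i$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:path}}

(i) Put $\bar G(i,j)=G(i,j;k)-(j-i)$. We claim that, for every $t_0>0$,
\begin{equation}\label{unif}
\max_{0\le i\le j\le mt_0}\Big|\frac{\bar G(i,j)}d-2\sigma\sqrt{\frac{c(j-i)}{m}}\Big|\to0\quad\text{in probability}.
\end{equation}
For $(i,j)=(\fl{mu},\fl{mu'})$ with $u<u'$ fixed, the convergence follows from \eqref{lln} if $c>0$. If $c=0$, it follows from the bound on $EU$, since $\sqrt m$, $\sqrt{mk}$ and $k$ are all $o(d)$.

Let $\zeta$ be the largest absolute value of a sum of centered weights over an interval of columns in $[1,m(t_0+1)]$, taken in row $1$ or in row $k$. Then $\zeta=O_P(\sqrt m)=o_P(d)$. Extending a path along these two rows gives
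\[
\bar G(i',j')\ge\bar G(i,j)-2\zeta\qquad(0\le i'\le i\le j\le j'\le m(t_0+1)).
\]
So, up to $2\zeta$, each $\bar G(i,j)$ lies between its values on the nearest inner and outer intervals of a fixed grid. (If there is no inner interval, the lower value is $0$.) Refining the grid proves \eqref{unif}.

By \eqref{fclt}, $A(Rt)/m\to t$ u.o.c.\ in probability. Hence, uniformly in $0\le s\le t\le t_0$,
\begin{equation}\label{obj}
\frac{G(A(Rs),A(Rt);k)-\mu R(t-s)}{d}=X^R(t)-X^R(s)+2\sigma\sqrt{c(t-s)}+o_P(1).
\end{equation}
Now \eqref{Zt}, \eqref{fclt} and the continuous mapping theorem give $Z_k(R\,\cdot)/d\Rightarrow Z^c$.

A packet that arrives at time $s\le t$ is counted in $Q_k(t)$ exactly when $Z_k(s)>\mu(t-s)$. For $t\le Rt_0$ this forces $t-s\le\sup_{u\le Rt_0}Z_k(u)/\mu=o_P(R)$. Since $Z^c$ and $X$ are continuous, over such time differences we have, uniformly,
\[
Z_k(s)=Z_k(t)+o_P(d),\qquad A(t)-A(s)=\mu(t-s)+o_P(d).
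\]
So $Q_k(t)=\min\{Z_k(t),\mu t\}+o_P(d)$. If $\mu t<Z_k(t)$, then $t=o_P(R)$ and hence $Z_k(t)=o_P(d)$. Therefore $Q_k-Z_k=o_P(d)$ uniformly on $[0,Rt_0]$.

\medskip
(ii) Sufficiency is the case $c=0$ of (i). If $k\neq o(n_R)$, then $k\ge cn_R$ along a subsequence, for some $c>0$. As $Z_k$ is nondecreasing in $k$, any limit of $Z_k(R)/d$ along this subsequence stochastically dominates $Z^c(1)$. But $Z^c(1)\ge Q_H(1)$, with strict inequality on the event $\{Q_H(1)>0\}$, which has positive probability. So the limit cannot have the law of $Q_H(1)$.

\medskip
(iii) An optimal path now makes all its vertical steps in the column of a largest packet. Thus
\[
G(i,j;k)=\sum_{i<x\le j}v(x)+(k-1)\max_{i<x\le j}v(x),
\]
and $0\le Z_k(t)-Z_1(t)\le k\max_{1\le x\le A(t)}v(x)$. Under the stated condition the last term is $o_P(d)$ for $t\le Rt_0$. Sufficiency then follows from~\cite[Theorem 3.2]{Dai}.

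Conversely, suppose that $Z_k(R\,\cdot)/d\Rightarrow Q_H$, while $mP(kv>\delta d)\ge p>0$ along a subsequence. At the arrival of packet $x$ we have $Z_k\ge kv(x)$. For $\eta>0$, at least $m\eta/2$ packets arrive in $[0,R\eta]$ with probability tending to one. Hence
\[
1-e^{-p\eta/2}\le P\Big(\max_{t\le\eta}Q_H(t)\ge\delta\Big)\le P\Big(2\kappa\eta^H\max_{t\le1}|B_H(t)|\ge\delta\Big)\le C\eta^{2H}.
\]
Since $2H>1$, this is false for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{t:second}}

Let $S(j)=\sum_{x=1}^j(v(x,2)-v(x,1))$. Then $S(\fl{m\,\cdot})/\sqrt m\Rightarrow\sqrt2\,\sigma B$, jointly with \eqref{fclt} and independently of it. Because $Ev^2<\infty$, the largest service requirement of the first $O(m)$ packets at links $1$ and $2$ is $o_P(\sqrt m)$. So, uniformly in $0\le i\le j\le mt_0$,
\begin{equation}\label{two}
\Theta(i,j)\equiv G(i,j;2)-G(i,j;1)=\max_{i\le x\le j}\{S(j)-S(x)\}+o_P(\sqrt m).
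\end{equation}
Fix $t>0$. For $l=1,2$, choose $s_l$ at which the expression in \eqref{Zt} is within $1$ of $Z_l(Rt)$. Then
\begin{equation}\label{sand2}
\Theta(A(s_1),A(Rt))-1\le W_2(Rt)\le\Theta(A(s_2),A(Rt))+1 .
\end{equation}
By \eqref{obj} with $c=0$, both $s_1/R$ and $s_2/R$ minimize $X^R$ on $[0,t]$ up to $o_P(1)$. By (D), $g(t)$ is a.s.\ the only minimizer of $X$ on $[0,t]$. Hence both points converge to $g(t)$, jointly with the two processes and for finitely many $t$ at once. Now \eqref{two} and \eqref{sand2} give the first assertion. They also give $\sup_{t\le t_0}W_2(Rt)=O_P(\sqrt m)$.

Suppose that $W_2(R\,\cdot)/b_R$ has a nonzero $J_1$ limit. Pass to a subsequence along which $\sqrt m/b_R$ converges in $[0,\infty]$. The value $0$ is excluded by the last bound. The value $\infty$ is excluded by tightness, since $P(w(1)>0)>0$. So $W_2(R\,\cdot)/\sqrt m$ has a $J_1$ limit along the subsequence. The processes $Z_1$ and $Z_2$ jump only at arrivals, and by at most $v(j,1)+v(j,2)$ at the arrival of packet $j$. The limit is therefore continuous. It has the finite-dimensional distributions of $w$, so a.s.\ the restriction of $w$ to the rationals extends to a continuous function.

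On the event $\{Q_H(1)>0\}$, let $z$ be the first zero of $Q_H$ after time $1$. It is finite because $X(t)\to-\infty$. As $t\uparrow z$,
\[
w(t)\to\sqrt2\,\sigma\max_{g(1)\le u\le z}\{B(z)-B(u)\},
\]
which is a.s.\ positive because $B$ is independent of $(g(1),z)$. As $t\downarrow z$ we have $z\le g(t)\le t$, so $w(t)\to0$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{t:steady}}

We first find the law of $\Delta(i,k)$ for deterministic $i$. We then show that the value of $i$ selected in \eqref{Zs} is asymptotically a function of the arrivals alone.

\begin{lemma}\label{l:local}
Let $k\to\infty$ and $\ell=i/k\to\infty$. For fixed $r$,
\[
\Big(\frac{\Delta(i,k-y+1)}{\sigma\sqrt\ell}\Big)_{y\le r}\Rightarrow(\cE_y)_{y\le r},
\]
and the mean of each coordinate tends to $1$.
\end{lemma}

\begin{proof}
The means converge by \eqref{grad}. We work in the rotated array, with $q=(i,k)$ and $h(n,y)=T'((n+1,y+1),q)$. For real $0\le x<x'$ and integers $0\le y<y'$, put $n=\fl{x\ell}$, $n'=\fl{x'\ell}$ and
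\[
b(x,y)=\frac{h(0,0)-h(n,y)-n}{\sigma\sqrt\ell},\qquad
\Pi(x,y;x',y')=\frac{T'((n+1,y+1),(n',y'))-(n'-n)}{\sigma\sqrt\ell}.
\]
Concatenation of paths gives
\begin{equation}\label{super}
b(x',y')-b(x,y)\ge\Pi(x,y;x',y').
\end{equation}
We have $Eh(n,y)=\Gamma(i-n,k-y)$ and $n=o(i)$. Since \eqref{grad} holds along every admissible sequence, it can be summed over the removed rows and columns. This yields
\begin{equation}\label{meanb}
Eb(x,y)\to x+y .
\end{equation}
By (A), $\Pi(x,y;x',y')$ converges in law to $\sqrt{x'-x}\,\Lambda_{y'-y}$ and is bounded in $L^2$.

We introduce an integer parameter $j$. For random variables $Y$ depending on $j$ and $(i,k)$, write $Y\simeq u$ if
\[
\lim_{j\to\infty}\limsup_{(i,k)}E|Y/j-u|=0 .
\]
By (B), $\Pi(xj,yj;x'j,y'j)\simeq2\sqrt{(x'-x)(y'-y)}$.

\smallskip
{\em Step 1: $b(xj,j)\simeq1+x$ for $0\le x\le1$.} Let $K\ge2$ be an integer. By \eqref{super}, $b(Kj,Kj)\ge\Pi(0,0;Kj,Kj)\simeq2K$. By \eqref{meanb}, the mean of the left side tends to $2Kj$. The nonnegative difference of the two sides is thus $\simeq0$, and $b(Kj,Kj)\simeq2K$. Using \eqref{super} again,
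\[
b(xj,j)\le b(Kj,Kj)-\Pi(xj,j;Kj,Kj)\simeq2K-2\sqrt{(K-x)(K-1)} .
\]
The last number tends to $1+x$ as $K\to\infty$. So the positive part of $b(xj,j)-(1+x)j$ is $\simeq0$. The mean of this difference tends to $0$ by \eqref{meanb}, which proves the claim.

\smallskip
{\em Step 2: optimal paths do not leave the first $j$ rows early.} Let $y\le r<j$. Choose an optimal path from $(1,y+1)$ to $q$, and let $\xi_y$ be the column in which it steps from row $j$ to row $j+1$. We claim that, for $0<\eta<1$,
\begin{equation}\label{exit}
\lim_{j\to\infty}\limsup_{(i,k)}P\big(\xi_y\le\fl{(1-\eta)j\ell}\big)=0 .
\end{equation}
Split $[0,1-\eta]$ into finitely many intervals $[x,x']$, each with $2\sqrt{x'}<1+x$. This is possible because $1+x-2\sqrt x$ is bounded away from zero there. Fix one interval, let $n=\fl{xj\ell}$ and $n'=\fl{x'j\ell}$, and suppose that $n<\xi_y\le n'$. Cut the path at its step to row $j+1$. Extend the first piece to the right and the second piece to the left. This gives
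\[
T'((1,1),(n',j))+h(n,j)\ge h(0,y)+\sum_{\xi_y<u\le n'}\omega(u,j)+\sum_{n<u<\xi_y}\omega(u,j+1).
\]
The two sums have $n'-n-1$ terms in total. By Doob's inequality, whatever the value of $\xi_y$, their total differs from $n'-n$ by at most $\sigma\sqrt\ell\,\zeta$, where $E\zeta\le C\sqrt j$. Rearranging,
\[
b(xj,j)\le\Pi(0,0;x'j,j)+b(0,y)+\zeta .
\]
The left side is $\simeq1+x$. The right side is $\simeq2\sqrt{x'}$, because $b(0,y)\ge0$ has mean tending to $y$. So the probability of this inequality vanishes in the iterated limit, and \eqref{exit} follows.

\smallskip
{\em Step 3: comparison.} Let $q_j=(\fl{(1-\eta)j\ell},j)$. A path from $(1,y)$ to $q$ may go optimally to $(\xi_y,j)$ and then follow the path of Step 2. With Lemma~\ref{l:cross}, this shows that outside the event in \eqref{exit},
\[
D_y(q)\ge D_y((\xi_y,j))\ge D_y(q_j).
\]
By (A),
\[
\Big(\frac{D_y(q_j)}{\sigma\sqrt\ell}\Big)_{y\le r}\Rightarrow\Big(\sqrt{(1-\eta)j}\,(\Lambda_{j-y+1}-\Lambda_{j-y})\Big)_{y\le r}.
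\]
The vectors $(D_y(q)/(\sigma\sqrt\ell))_{y\le r}$ are tight. Letting $j\to\infty$ and then $\eta\downarrow0$, we see from (B) that each of their subsequential limits stochastically dominates $(\cE_y)_{y\le r}$. By Strassen's theorem, the two vectors can be coupled so that they are ordered coordinatewise. By Fatou's lemma, the coordinates of the larger one have means at most $1$. So the two vectors coincide a.s.
\end{proof}

\begin{lemma}\label{l:tau}
For every $c\ge0$, the maximizer $\tau_c$ in \eqref{Fc} exists and is a.s.\ unique and positive. It is not a.s.\ constant. If $c>0$ and $t_c=\sigma^2c/\theta^2$, then
\begin{equation}\label{harm}
E\sqrt{t_c/\tau_c}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $H<\nu<1$, the variable $\sup_t|B_H(t)|/(1+t)^\nu$ is finite and has Gaussian tails. So the maximum is attained and $EM_c<\infty$. Uniqueness is (D). The law of the iterated logarithm for $B_H$ at $0$ gives $M_c\ge M_0>0$, so $\tau_c>0$. If $\tau_c$ were constant, the positive variable $M_c=F_c(\tau_c)$ would be Gaussian with positive variance, which is impossible.

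Extend $B_H$ to the whole line and let $\delta>0$. Since $B_H$ has stationary increments,
\[
\max_{t\ge0}\big\{\kappa(B_H(t-\delta)-B_H(-\delta))-\theta t+2\sigma\sqrt{ct}\big\}
\]
has the law of $M_c$. Evaluating at $t=\tau_c+\delta$ and taking expectations gives
\[
EM_c\ge EM_c-\theta\delta+2\sigma\sqrt c\,E\big(\sqrt{\tau_c+\delta}-\sqrt{\tau_c}\big).
\]
Divide by $\delta$ and apply Fatou's lemma as $\delta\downarrow0$ to obtain \eqref{harm}.
\end{proof}

To treat the three parts of the theorem together, set
\[
\begin{array}{lll}
\beta=1,&(M,\tau)=(M_c,\tau_c)&\text{if }k/n_R\to c<\infty,\\[2pt]
\beta=k/n_R,&(M,\tau)=(\sigma^2/\theta,\ \sigma^2/\theta^2)&\text{if }k/n_R\to\infty .
\end{array}
\]
Let $I_l$ be the value of $A^-(s)$ at the least maximizer $s$ in the formula \eqref{Zs} for $Z_l$.

\begin{lemma}\label{l:loc}
There are random variables $(\hat M,\hat\tau)\Rightarrow(M,\tau)$, depending only on the arrivals, with the following property. If $1\le l\le k$ and $k-l$ is bounded, then
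\[
\frac{Z_l}{\beta d}-\hat M\to0,\qquad\frac{I_l}{\beta m}-\hat\tau\to0\qquad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Let $Y(t)=(A^-(Rt)-mt)/d$. By stationarity and \eqref{fclt}, $Y\Rightarrow\kappa B_H$. Fix $1/2<\nu_1<H<\nu_2<\nu<1$. We first show that
\begin{equation}\label{Xi}
\Xi\equiv\sup_{t\ge0}\frac{|Y(t)|}{(1+t)^\nu}=O_P(1).
\end{equation}
Write $Y=Y_1+Y_2$, where $Y_1$ is the conditional mean of $Y$ given the ON/OFF processes. The process $Y_1$ is continuous with stationary increments. By \eqref{var}, Potter's bounds and the inequality $V(u)\le u^2$,
\[
\|Y_1(t)\|_2=\lambda\sqrt{NV(Rt)}/d\le C(t^{\nu_1}+t^{\nu_2})
\]
for all $t>0$ and all large $R$. Dyadic chaining gives, for $t\ge1$,
\[
\Big\|\sup_{s\le t}|Y_1(s)|\Big\|_2\le\sum_{p\ge0}2^{p/2}\|Y_1(2^{-p}t)\|_2\le Ct^{\nu_2}.
\]
Given the ON/OFF processes, $Y_2$ is a martingale, so $\|\sup_{s\le t}|Y_2(s)|\|_2\le2\sqrt{mt}/d$. Summing these bounds over $t=2^p$ with weights $2^{-p\nu}$ proves \eqref{Xi}.

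Next we bound the service terms. Since $k\le C\beta n_R$, we have $\sqrt{\beta mk}\le C\beta d$ and $k=o(\beta d)$. Lemmas~\ref{l:cross} and~\ref{l:shape} and Doob's inequality give
\[
E\max_{i\le2^p\beta m}\big(|G(i,1)-i|+U(i,l)\big)\le C2^{p/2}\beta d\qquad(p\ge0).
\]
The same dyadic summation yields
\begin{equation}\label{Xi2}
\sup_{i\ge0}\frac{|G(i,l)-i|}{\beta d\,(1+i/(\beta m))^\nu}=O_P(1).
\end{equation}

Put $i(t)=A^-(\beta Rt)$. Then $Z_l/(\beta d)$ is the maximum over $t\ge0$ of
\[
F^R(t)=\frac{Y(\beta t)}{\beta}-\theta t+\frac{G(i(t),l)-i(t)}{\beta d}.
\]
By \eqref{Xi}, $i(t)/(\beta m)\to t$ u.o.c.\ in probability, and $1+i(t)/(\beta m)\le(1+\Xi)(1+t)$ for large $R$. With \eqref{Xi2}, this gives $F^R(t)\le O_P(1)(1+t)^\nu-\theta t$ uniformly in $t$. Since $F^R(0)=0$, the maximizers of $F^R$ are tight.

Let $c'=\lim k/(\beta n_R)$, which is $c$ in the first case and $1$ in the second. Lemma~\ref{l:shape} gives $U(\fl{\beta mu},l)/(\beta d)\to2\sigma\sqrt{c'u}$ in probability for each $u$. By monotonicity, this convergence is u.o.c. Also $G(i,1)-i=o_P(\beta d)$ uniformly for $i=O(\beta m)$. So $F^R-\hat F\to0$ u.o.c.\ in probability, where in the two cases respectively
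\[
\hat F(t)=Y(t)-\theta t+2\sigma\sqrt{ct},\qquad\hat F(t)=2\sigma\sqrt t-\theta t .
\]
In the second case we used $|Y(\beta t)|/\beta\le\Xi\beta^{\nu-1}(1+t)^\nu$.

Let $\hat M$ and $\hat\tau$ be the maximum and the least maximizer of $\hat F$. They are tight by \eqref{Xi}. The functions $F^R$ and $\hat F$ converge jointly to the same continuous function, which has maximum $M$ and unique maximizer $\tau$. Their maximizers are tight, so both converge jointly to $\tau$, and both maxima converge jointly to $M$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:steady}.}
In part (i), let $l$ range over $2,\dots,k$, and put $s_R=\sqrt m$ and $\mathbf V=(\Lambda_l-\Lambda_{l-1})_l$. In parts (ii) and (iii), let $l$ range over $k,\dots,k-r+1$, and put $s_R=\sqrt{\beta m/k}$ and $\mathbf V=(\cE_1,\dots,\cE_r)$. Note that $\beta m/k\to\infty$ by \eqref{scales}. For $u>0$ define
\[
\mathbf D(u)=\big(\Delta(\fl{u\beta m},l)/s_R\big)_l .
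\]
By (A) or Lemma~\ref{l:local}, $\mathbf D(u)\Rightarrow\sigma\sqrt u\,\mathbf V$, with convergence of the means. The vector $\mathbf D(u)$ is nondecreasing in $u$ and independent of the arrivals.

Insert the maximizer for $Z_l$ into the formula for $Z_{l-1}$, and conversely. This gives
\begin{equation}\label{sand}
\Delta(I_{l-1},l)\le W_l\le\Delta(I_l,l).
\end{equation}
Given $\eta>0$, choose points $0<u_0<\dots<u_J$, none an atom of $\tau$, such that
\[
P(u_0<\tau<u_J)\ge1-\eta,\qquad\sqrt{u_p}-\sqrt{u_{p-1}}\le\eta\quad(1\le p\le J).
\]
Let $\Omega_p=\{u_{p-1}<\hat\tau\le u_p\}$. By \eqref{sand} and Lemmas~\ref{l:cross} and~\ref{l:loc}, outside an event of probability $o(1)$,
\[
\mathbf D(u_{p-1})\le(W_l/s_R)_l\le\mathbf D(u_p)\qquad\text{on }\Omega_p .
\]
The events $\Omega_p$ are independent of $\mathbf D$. Hence, with $|\cdot|$ denoting the $\ell^1$ norm,
\[
E\sum_p1_{\Omega_p}|\mathbf D(u_p)-\mathbf D(u_{p-1})|
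=\sum_pP(\Omega_p)\,|E\mathbf D(u_p)-E\mathbf D(u_{p-1})|\le C\eta+o(1),
\]
where $C$ does not depend on $\eta$. By the same independence,
\[
\Big(\hat M,\ \sum_p1_{\Omega_p}\mathbf D(u_p)\Big)\Rightarrow
\Big(M,\ \sigma\sum_p1_{\{u_{p-1}<\tau\le u_p\}}\sqrt{u_p}\,\mathbf V\Big),
\]
with $\mathbf V$ independent of $(M,\tau)$. Letting $\eta\downarrow0$, we obtain
\[
\big(Z_k/(\beta d),\ (W_l/s_R)_l\big)\Rightarrow(M,\ \sigma\sqrt\tau\,\mathbf V).
\]
This is (ii). It is also (i), because Lemma~\ref{l:loc} allows us to replace $Z_k$ by $Z_1=W_1$. In (iii), substitute $\beta d=k\theta/\eps$ and $s_R=\theta/\eps$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Every sequence $R\to\infty$ has a subsequence that falls under one of the three parts of Theorem~\ref{t:steady}. The limits in that theorem are a.s.\ positive and finite, and $\eps\sqrt{m/k}=\theta\sqrt{n_R/k}$. This proves (i).

If $k/n_R\to0$ along a subsequence, then $\eps W_k\to\infty$ in probability along it. If $k/n_R\to c\in(0,\infty)$, then
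\begin{equation}\label{mix}
\eps W_k\Rightarrow\sigma^2\sqrt{\tau_c/t_c}\;\cE_1 .
\end{equation}
The tail function of this limit is the Laplace transform of $\sigma^{-2}\sqrt{t_c/\tau_c}$, which is not constant by Lemma~\ref{l:tau}. So the limit is not exponential. With Theorem~\ref{t:steady}(iii), this proves (ii).

For (iii), let $\phi(x)=x^{1/2}+x^{-1/2}-2$, and note that $\phi(x)\ge C^{-1}\min\{(x-1)^2,1\}$. By \eqref{mix}, Fatou's lemma and \eqref{harm},
\begin{equation}\label{excess}
\liminf\eps EW_k\ge\sigma^2E\sqrt{\tau_c/t_c}\ge\sigma^2\big(1+E\phi(\tau_c/t_c)\big).
\end{equation}
Write $F_c(t)=\kappa B_H(t)+\theta t_c-\theta(\sqrt t-\sqrt{t_c})^2$ and put $z=t_c^{1/(2-H)}$. Then
\[
(\sqrt{t_c+z}-\sqrt{t_c})^2\le\frac{z^2}{4t_c}=\frac{z^H}4 .
\]
Compare $F_c(t_c+z)$ with the values of $F_c$ within distance $\delta z$ of $t_c$. Since $B_H$ is self-similar with stationary increments,
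\[
P(|\tau_c-t_c|>\delta z)\ge P\Big(\kappa B_H(1)-\theta/4>\kappa\max_{|u|\le\delta}B_H(u)\Big).
\]
The right side does not depend on $c$, and it is positive for a small fixed $\delta$. Hence
\[
E\phi(\tau_c/t_c)\ge C^{-1}\min\{(z/t_c)^2,1\},\qquad
(z/t_c)^2=t_c^{-2(1-H)/(2-H)}=t_c^{-2(\alpha-1)/(\alpha+1)} .
\]
Since $t_c=\sigma^2c/\theta^2$, inserting this in \eqref{excess} proves (iii). \qed

\end{document}
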